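# On the Metric TSP instances that can be generated from a vertex of the subtour polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The H-OPT problem of Vercesi, Gualandi, Mastrolilli and Gambardella turns a vertex of the subtour polytope into a Metric TSP instance with a large integrality gap. This paper determines which instances it can produce. Up to duplicating nodes, a semi-metric other than a cut is the unique optimum of H-OPT at some vertex if and only if it defines a facet of the graphical TSP polyhedron. Every such facet on $n$ nodes is obtained from a vertex on $O(n^{10})$ nodes. The proof rests on a universality theorem: every rational point that satisfies the cut constraints and has gap larger than 1 is a contraction of a *vertex* with exactly the same gap and, up to duplication, the same optimal metrics. It follows that every rational number in $(1,4/3)$ is the gap of a vertex. This vertex can be chosen so that all instances for which it is LP-optimal have integrality gap arbitrarily close to 1. We also show that the integer version of H-OPT may need a tour length of $2^{N^{\Omega(1)}}$ to be exact on $N$ nodes, and that H-OPT on vertices inherits the inapproximability of the optimal tour length.

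## 1 Introduction

Benchmark instances for exact solvers are often produced by a generator. To interpret such a benchmark, one should know which instances the generator can reach. If its range is narrow, a single family of cutting planes may dispose of everything it produces.

For the Metric Travelling Salesman Problem (TSP), the usual aim is a large integrality gap for the Subtour Elimination Problem (SEP). The worst-case gap $\alpha$ is at least $4/3$ and is conjectured to equal $4/3$. Wolsey [20] proved that $\alpha\le 3/2$, and Karlin, Klein and Oveis Gharan [12] proved that this inequality is strict. Benoit and Boyd [1] computed the gap for small instances with a linear program, OPT, which finds the worst metric for which a given vertex of the subtour polytope is optimal. Vercesi, Gualandi, Mastrolilli and Gambardella [18] dropped the optimality requirement. They used the resulting problem, H-OPT, and its integer version, IH-OPT, to generate hard instances. The outputs that they inspected have regular cost patterns, close to those of the classical three-path examples.

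Earlier results on the gap of a vertex are mostly one-sided. Carr and Vempala [5] and Boyd and Carr [3] reduced the $4/3$ conjecture to special classes of vertices, by transformations that do not decrease the gap. Villa et al. [19] proved the bound $4/3$ for vertices with at most $n+6$ nonzero entries. Goemans [8] compared the strength of known classes of facets. Vertices can have large denominators [4, 16], and universality theorems are known for the faces of the asymmetric TSP polytope [2] and for the local marginal polytope [17]. To our knowledge, it has not been asked which metrics are the worst case at some vertex, or which numbers are the gap of a vertex.

In this paper, we answer the first question, and we answer the second up to the unknown endpoint $\alpha$. Apart from the cuts, the unique optima of H-OPT are, up to duplicating nodes, exactly the metrics that define facets of the graphical TSP polyhedron (Theorem 3.1). The gaps of vertices include all rational numbers in $(1,\alpha)$ (Corollary 5.1). Both facts follow from Theorem 3.2, which simulates H-OPT at a rational point by H-OPT at a vertex. The difficulty is that making a point extreme requires many new tight constraints, and these create an integrality gap of their own. We design gadgets that enforce linear equations exactly in the relaxation, while their own gap is arbitrarily close to 1.

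The paper is organized as follows. Section 2 fixes the notation. Section 3 derives the two main theorems from one lemma, which is proved in Section 4. Section 5 gives the consequences for OPT, for IH-OPT and for approximation. Section 6 concludes with open questions.

## 2 Background material

Let $n\ge3$, let $V=[n]$, and let $E$ be the edge set of the complete graph on $V$. A cut $\delta(S)$ always has $\emptyset\ne S\subsetneq V$. Put
$$D_n=\{y\in\mathbb R^E_+ : y(\delta(S))\ge2\text{ for every cut}\}.$$
A cut is *tight* at $y$ if $y(\delta(S))=2$. The subtour polytope $P_n$ is the face of $D_n$ on which all degrees equal 2.

As in [18], costs are semi-metrics, so distinct nodes may be at distance zero. We write $TOUR(c)$ for the optimal tour length and $SUBT(c)=\min\{c\cdot x:x\in P_n\}$. The integrality gap of $c\neq0$ is $TOUR(c)/SUBT(c)$, and $\alpha$ is its supremum over all $n$ and $c$.

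A *graphical tour* is the edge multiplicity vector of a connected spanning multigraph with even degrees. The graphical TSP polyhedron $G_n$ is the convex hull of the graphical tours. We use three known facts.

- **(F1)** $G_n$ is a full-dimensional polyhedron, $G_n+\mathbb R^E_+=G_n$, and its vertices have entries in $\{0,1,2\}$. For a semi-metric $c$, $\min\{c\cdot z:z\in G_n\}=TOUR(c)$ [6].
- **(F2)** Apart from the constraints $z_e\ge0$, every facet of $G_n$ has the form $c\cdot z\ge1$ with $c$ a semi-metric [14]. We call such a $c$ a *facet metric*.
- **(F3)** For a semi-metric $c$, $SUBT(c)=\min\{c\cdot y:y\in D_n\}$ [9].

Let $Q_n$ be the set of semi-metrics with $TOUR(c)\ge1$. For $y\in D_n$, define
$$\text{H-OPT}(y)=\min\{c\cdot y:c\in Q_n\},\qquad \operatorname{gap}(y)=1/\text{H-OPT}(y).$$
By (F3) and [20], $\operatorname{gap}(y)\le\alpha\le3/2$. In [18], the input is a vertex $x$ of $P_n$. The problem $\text{OPT}(x)$ of [1] adds the requirement $c\cdot x=SUBT(c)$. Thus $1/\text{OPT}(x)$ is the largest integrality gap of an instance for which $x$ solves the SEP.

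The following duality is standard [5, 8].

**Lemma 2.1.** *For $y\in D_n$, we have $\operatorname{gap}(y)\,y\in G_n$, and some facet metric is optimal for* $\text{H-OPT}(y)$.

*Proof.* Let $h$ be the minimum of $c\cdot y$ over the facet metrics. These lie in $Q_n$, so $h\ge\text{H-OPT}(y)>0$. By (F2), $y/h\in G_n$. By (F1), it follows that $c\cdot y\ge h$ for all $c\in Q_n$. ∎

Finally, let $\varphi:[N]\to[n]$ be onto, and call its fibres *clusters*. The *duplication* of $c$ is the semi-metric $c^\varphi_{ij}=c_{\varphi(i)\varphi(j)}$, which is zero inside clusters. The *contraction* $x/\varphi$ assigns to the edge $uv$ the total weight of $x$ between the clusters of $u$ and $v$. We have
$$TOUR(c^\varphi)=TOUR(c),\qquad c^\varphi\cdot x=c\cdot(x/\varphi).\tag{1}$$
A set *splits* a cluster if it contains some, but not all, of its nodes.

## 3 The range of the Heuristic-OPT problem

**Theorem 3.1.** *Let $c$ be a semi-metric on $n$ nodes with $TOUR(c)=1$ that is not a multiple of the incidence vector of a cut. The following are equivalent.*

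1. *$c$ is a facet metric.*
2. *For some $N$ and some vertex $x$ of $P_N$, a duplication of $c$ is the unique optimal solution of* $\text{H-OPT}(x)$.

*In this case, $x$ can be chosen fractional and with $N=O(n^{10})$.*

Every facet of the symmetric TSP polytope, other than the nonnegativity constraints, is defined by a facet metric [14]. Hence all these facets except the subtour constraints are generated by H-OPT. So are the facet metrics found in [15], which define no facet of the TSP polytope.

We deduce Theorem 3.1 from a universality theorem. For a rational $y\in D_n$, let $q$ be the least common denominator of its entries and let $d=\max_v y(\delta(v))$.

**Theorem 3.2.** *Let $y\in D_n$ be rational with $\rho=\operatorname{gap}(y)>1$, and let $0<\varepsilon<(\rho-1)/3$. There are an integer*
$$N=O\big(n^2d\,\varepsilon^{-2}(d/\varepsilon+\log q)\big),\tag{2}$$
*a vertex $x$ of $P_N$, and a map $\varphi$ with $x/\varphi=y$, such that:*

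1. *$\operatorname{gap}(x)=\rho$, and the optimal solutions of* $\text{H-OPT}(x)$ *are exactly the duplications $c^\varphi$ of the optimal solutions $c$ of* $\text{H-OPT}(y)$;
2. *if no cut is tight at $y$, then* $1/\text{OPT}(x)\le1+4\varepsilon$.

The main work is in the next lemma, which is proved in Section 4.

**Lemma 3.3.** *Let $y\in D_n$ be rational and let $0<\varepsilon\le1$. There are an integer $N$ satisfying (2), a vertex $x$ of $P_N$, a map $\varphi$, a decomposition $x=x'+x''$ with $x',x''\ge0$, and a matrix $B$, such that:*

- **(a)** *$x/\varphi=y$;*
- **(b)** *$(1+\varepsilon)\,x'(\delta(S))\ge2$ whenever $S$ splits a cluster;*
- **(c)** *$(1+\varepsilon)\,x'+Bz\in G_N$ for every $z\in G_n$;*
- **(d)** *$By\le\varepsilon x'+x''$.*

*They can be computed in time polynomial in $d$, $1/\varepsilon$ and the encoding length of $y$.*

In words, $(1+\varepsilon)x'$ pays for touring each cluster separately, and $B$ lifts a tour of the $n$ original nodes to a walk that joins the clusters.

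*Proof of Theorem 3.2.* Apply Lemma 3.3. By Lemma 2.1, $\rho y\in G_n$. By (c), (d), (F1) and $\rho\le3/2$,
$$\bar z:=(1+3\varepsilon)\,x'+\rho\,x''\in G_N .$$
Hence every $\tilde c\in Q_N$ satisfies
$$1\le\tilde c\cdot\bar z=\rho\,(\tilde c\cdot x)-(\rho-1-3\varepsilon)(\tilde c\cdot x').$$
Thus $\tilde c\cdot x\ge1/\rho$, and equality forces $\tilde c\cdot x'=0$. By (1), the duplications of the optimal solutions of $\text{H-OPT}(y)$ attain equality.

Conversely, suppose that $\tilde c\in Q_N$ attains equality. By (b), any two nodes of a cluster are joined by a path in the support of $x'$, so their distance is zero. By the triangle inequality, $\tilde c=c^\varphi$ for a semi-metric $c$. By (1), $c$ is optimal for $\text{H-OPT}(y)$. This proves the first statement.

Now assume that no cut is tight at $y$, and let $\delta(S)$ be tight at $x$. By (a), $S$ splits a cluster. By (b), $x''(\delta(S))\le2-2/(1+\varepsilon)\le2\varepsilon$. Since $\bar z\le(1+3\varepsilon)x+\frac12x''$, we get
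$$\bar z(\delta(S))\le2(1+4\varepsilon).$$

Let $\tilde c$ be feasible for $\text{OPT}(x)$. By (F3), $x$ minimizes $\tilde c$ over $D_N$. By LP duality, there are multipliers $\lambda_S\ge0$ on the tight cuts such that $\tilde c_e=\sum_{S:\,e\in\delta(S)}\lambda_S$ whenever $x_e>0$. The vectors $\bar z$ and $x$ have the same support. Therefore
$$1\le\tilde c\cdot\bar z=\sum_S\lambda_S\,\bar z(\delta(S))\le(1+4\varepsilon)\sum_S2\lambda_S=(1+4\varepsilon)\,\tilde c\cdot x .$$
This proves the second statement. ∎

*Proof of Theorem 3.1.* Suppose that $c^\varphi$ is the unique optimum of $\text{H-OPT}(x)$. By (1), $c$ is the unique optimum of $\text{H-OPT}(x/\varphi)$. By Lemma 2.1, it is a facet metric.

Conversely, let $c$ be a facet metric and let $m=\binom n2$. By (F1), its facet is the convex hull of some vertices of $G_n$ plus the cone of the unit vectors $\chi^e$ with $c_e=0$. Its affine hull is therefore spanned by the points $z$ and $z+2\chi^e$, where $z$ is such a vertex and $c_e=0$. So the facet contains $m$ affinely independent graphical tours $z^1,\dots,z^m$ with entries at most 4. They lie on a hyperplane that avoids the origin, so they form a basis of $\mathbb R^E$. Put
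$$y=\frac{z^1+\dots+z^m}{m+1}.$$

No cut is tight at all the $z^i$, since otherwise $c$ would be half of its incidence vector. A graphical tour crosses each cut a positive even number of times. Hence $y(\delta(S))\ge(2m+2)/(m+1)=2$ for every cut, and $y\in D_n$.

Every $c'\in Q_n$ satisfies $c'\cdot y\ge m/(m+1)$. Equality holds exactly when $c'\cdot z^i=1$ for all $i$, that is, when $c'=c$. So $\operatorname{gap}(y)=1+1/m$, and $c$ is the unique optimum of $\text{H-OPT}(y)$.

Apply Theorem 3.2 with $\varepsilon=1/(4m)$. Since $d\le4n$ and $q\le m+1$, the bound (2) gives $N=O(n^{10})$. The vertex is fractional because its gap exceeds 1. ∎

## 4 A procedure for generating vertices

In this section we prove Lemma 3.3. We replace each node by many copies, and each copy by a gadget whose tight constraints determine the values on its outgoing edges.

Three ingredients are classical. We encode arithmetic by probability vectors, in the spirit of [17]. We enforce equations by a directed form of the exclusive-or gadgets of Hamiltonicity reductions [7]. We pass from digraphs to graphs by splitting nodes, as in [11]. The step that controls the gap is to stretch each equation into a long chain. The chain still transmits the LP value exactly, but a tour may make unrelated choices at its two ends, at the price of one local defect.

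Throughout, $K=\lceil2d/\varepsilon\rceil\ge4$ and $L=\lceil8/\varepsilon\rceil$.

### 4.1 The construction

**Copying the nodes.** Let $W=V\times[K]$, and call $\{v\}\times[K]$ the *block* of $v$. Put $\eta_v=y(\delta(v))/(2K)\le\varepsilon/4$. For distinct $a=(u,i)$ and $b=(v,j)$ in $W$, define
$$w_{ab}=\begin{cases}y_{uv}/(2K^2)&\text{if }u\ne v,\\ (1-\eta_v)/(K-1)&\text{if }u=v.\end{cases}$$
Then $w$ is symmetric and $\sum_b w_{ab}=1$ for every $a$. We claim that
$$\sum_{a\in A,\ b\notin A}w_{ab}\ge1\qquad\text{for all }\emptyset\ne A\subsetneq W.\tag{3}$$

If $A$ is a union of blocks, the sum is half the weight of a cut of $y$. Otherwise $A$ splits the block of some $v$. At least $K-1$ pairs inside this block are separated, and they contribute at least $1-\eta_v$. Each element outside the block is separated from at least one element of the block, and these pairs contribute at least $\sum_{u\ne v}Ky_{uv}/(2K^2)=\eta_v$. This proves (3).

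**Encoding a probability vector.** A *scheme* is a finite set of *routes*, partitioned into an ordered list of *stages*, together with a set of *links*. A link is a pair of distinct routes, and every route must belong to some link. The equations of the scheme are
$$\sum_{r\in\sigma}p(r)=1\ \text{ for each stage }\sigma,\qquad p(r)+p(r')=1\ \text{ for each link }\{r,r'\}.$$
The scheme is *rigid* if these equations have exactly one real solution, and this solution is positive.

**Lemma 4.1.** *Let $j_1,\dots,j_k$, with $k\ge2$, be positive integers that have sum $M\ge3$ and take $\nu$ distinct values. There is a rigid scheme with $O(k+\nu\log M)$ routes and links whose last stage has $k$ routes, with values $j_1/M,\dots,j_k/M$.*

*Proof.* Close the set $\{1,M-1,j_1,\dots,j_k\}$ under $j\mapsto j/2$ for even $j$ and $j\mapsto j-1$ for odd $j>1$. The resulting set $I$ has $O(\nu\log M)$ elements. For each $j\in I\setminus\{1\}$, fix a representation $j=j'+j''$ with $j',j''\in I$.

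For each $j\in I$, create a stage $\{r_j,\bar r_j\}$ and link its two routes. For each $j\in I\setminus\{1\}$, also create a stage of three routes, linked to $r_j$, $\bar r_{j'}$ and $\bar r_{j''}$ respectively. The equation of this stage then reads $p(r_j)=p(r_{j'})+p(r_{j''})$. Hence $p(r_j)=j\,p(r_1)$ for all $j\in I$.

Link $r_1$ to $r_{M-1}$, which forces $p(r_1)=1/M$. Finally, add a last stage whose $i$-th route is linked to $\bar r_{j_i}$. All values are now determined. They are positive and satisfy every equation. ∎

**Stretching the links.** We replace each link $\{r,r'\}$ by $L$ *new* stages $\{t_i,f_i\}$, $1\le i\le L$, placed anywhere before the last stage, and by the chain of links
$$\{t_i,f_{i+1}\}\quad(0\le i\le L),\qquad\text{where }t_0=r\text{ and }f_{L+1}=r'.$$
The new equations are equivalent to $p(r)+p(r')=1$, together with $p(t_i)=p(r)$ and $p(f_i)=p(r')$ for $1\le i\le L$. So the scheme remains rigid. Every link now contains a new route, and every new route belongs to exactly one link.

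**The digraph.** For each $a\in W$, take the stretched scheme whose last stage encodes the positive entries of $(w_{ab})_b$. The route with value $w_{ab}$ is the *exit* from $a$ to $b$. The gadget of $a$ has one node for each stage and two nodes for each link. The node of its first stage is denoted by $s_a$.

Each route $r$ becomes a directed path, all of whose arcs have weight $p(r)$. The path starts at the node of its stage. For each link containing $r$, in an arbitrary order, it then visits the two nodes of that link consecutively. It ends at the node of the next stage, or at $s_b$ if $r$ is the exit to $b$. The two routes of a link visit its two nodes *in opposite orders*.

Every arc has a link node as an end. A link node has one incoming and one outgoing arc within its pair, and one of each outside its pair. Hence the routes are arc-disjoint, and no two arcs have the same tail and head. The equations of the schemes and $\sum_a w_{ab}=1$ show that every node has in-weight and out-weight 1.

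**The point $x$.** Replace each node $g$ by two nodes $g^-,g^+$, joined by a *node edge* with $x$-value 1. Replace each arc $(g,h)$ by the edge $g^+h^-$, with $x$-value equal to the weight of the arc. All other entries of $x$ are zero. We identify arcs with the corresponding edges.

The map $\varphi$ sends the nodes of all gadgets in the block of $v$ to $v$. Only the last arc of an exit can join two clusters. The weight between the clusters of $u$ and $v$ is therefore $2K^2\cdot y_{uv}/(2K^2)=y_{uv}$, which proves (a).

An edge is *outer* if it is an arc of an exit between different blocks. All other edges of the support, including all node edges, are *inner*. Let $x'$ and $x''$ be the restrictions of $x$ to the inner and the outer edges, respectively.

There are $nK$ gadgets. For each of them, Lemma 4.1 applies with $k\le nK$, $\nu\le n$ and $M=2qK^2(K-1)$. Hence $N=O(n^2KL(K+\log q))$, which is (2).

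### 4.2 Feasibility and extremality

**Lemma 4.2.** *The point $x$ is a vertex of $P_N$.*

*Proof.* We first show that every cut of the digraph carries weight at least 1 in each direction. The weights form a circulation, so one direction suffices. There are three cases.

- The cut separates two consecutive stage nodes of a gadget. Then all routes of one stage cross it in the same direction.
- The stage nodes of each gadget lie on one side, and both sides contain stage nodes. Then the exits carry weight at least 1 across the cut, by (3).
- One side contains only link nodes. Then the two routes through any one of these nodes enter that side, with total weight 1.

All degrees of $x$ equal 2. Suppose that $x(\delta(S))<2$. Then both sides have at least two nodes. If $g^-$ and $g^+$ are separated, move $g^+$ to the side of $g^-$. This removes weight at least 1 from the cut and adds weight at most 1, so we again have a cut of weight less than 2. Repeating this step, we obtain a cut of the digraph with total weight less than 2, a contradiction. Thus $x\in P_N$.

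Now let $\tilde x\in P_N$ satisfy with equality all constraints that are tight at $x$. It is zero outside the support of $x$ and equals 1 on the node edges. So it defines arc weights with in-weight and out-weight 1 at every node of the digraph.

Let $g,h$ be the nodes of a link. The cut around $\{g^-,g^+,h^-,h^+\}$ is tight at $x$, and hence at $\tilde x$. Together with the degree constraints, this gives
$$\tilde x(g,h)+\tilde x(h,g)=1.\tag{4}$$
Consider the route that uses $(g,h)$. Its arc into $g$ and its arc out of $h$ both have weight $1-\tilde x(h,g)=\tilde x(g,h)$. So $\tilde x$ is constant along every route.

These constants satisfy the link equations by (4). They satisfy the stage equations because stage nodes have out-weight 1. By rigidity, $\tilde x=x$. ∎

### 4.3 Sampling tours

A *passage* through the gadget of $a$ is a choice of one route in each stage. If it takes the exit to $b$, it defines a walk from $s_a^-$ to $s_b^-$. The walk uses each arc of a chosen route once, and the node edge of each stage node of the gadget once. It uses the node edge of a link node once for each chosen route of that link.

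Say that a gadget *owns* its node edges and the arcs of its routes. Each edge of the support has exactly one owner. If a random passage takes each route $r$ with probability $p(r)$, then it uses each owned edge $e$ exactly $x_e$ times in expectation, and it uses no other edge.

**Visiting all nodes of a gadget.** In each original stage, choose a route according to $p$, independently. For the chain that replaced a link $\{r,r'\}$, choose an independent uniform $J\in\{0,\dots,L\}$. In the $i$-th stage of this chain:

- if $i\le J$, take $t_i$ when $r$ was chosen, and $f_i$ otherwise;
- if $i>J$, take $f_i$ when $r'$ was chosen, and $t_i$ otherwise.

Each route is taken with the probability given by $p$. For $i\ne J$, exactly one route of the link $\{t_i,f_{i+1}\}$ is taken. For $i=J$, the link is missed only if neither $r$ nor $r'$ was chosen. Since $p(r)+p(r')=1$, each link of the chain is missed with probability at most
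$$\min\{p(r),p(r')\}/(L+1).$$

For every link, fix a new route that belongs to it. If the link is missed, add two copies of the path of that route, which consists of three arcs and the two node edges of the link. This attaches the missed nodes to the walk and preserves the parity of all degrees.

The repair paths of different links are edge-disjoint. Their edges are inner and have $x_e\ge\min\{p(r),p(r')\}$. So the *repaired passage* visits every node of the gadget, and its expected use of each owned edge $e$ is at most
$$\Big(1+\frac2{L+1}\Big)x_e\le\Big(1+\frac\varepsilon4\Big)x_e .$$

**Touring each cluster.** For each $v$, choose a uniformly random cyclic order of its block. For each $a$ in the block, draw a repaired passage conditioned on taking the exit to the successor of $a$. The union of these passages is a connected multigraph with even degrees. It spans the cluster of $v$ and uses only inner edges.

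The successor of $a$ is uniform among the other $K-1$ elements of the block, and the exits to these elements have equal values. So the passage drawn at $a$ is distributed as a repaired passage conditioned on exiting within the block. That event has probability $1-\eta_v\ge1-\varepsilon/4$. If $R$ is the sum of these multigraphs over all $v$, then
$$\mathbb E[R]\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,x'\le(1+\varepsilon)\,x'.\tag{5}$$
If $S$ splits a cluster, then $R(\delta(S))\ge2$ always. This proves (b).

**Joining the clusters.** For $a,b$ in different blocks, define a random walk $\omega_{ab}$ from $s_a^-$ to $s_b^-$. If $w_{ab}>0$, it is the passage that takes the exit to $b$ and chooses the routes of all other stages independently according to $p$, with no repairs. If $w_{ab}=0$, it is the single edge $s_a^-s_b^-$.

Let $\beta_{ab}$ be the expected multiplicity vector of $\omega_{ab}$. Define the column of $B$ indexed by the edge $uv$ as
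$$\frac1{2K^2}\sum_{a\in\{u\}\times[K]}\ \sum_{b\in\{v\}\times[K]}(\beta_{ab}+\beta_{ba}).$$

Let $z$ be a graphical tour on $V$. Traverse an Euler tour of $z$ in a uniformly random direction. Assign to each visit of a node an independent uniform element of its block. Replace each step from $a$ to $b$ by an independent copy of $\omega_{ab}$. The result is a closed walk that meets every cluster and has expected multiplicity vector $Bz$.

Adding $R$ to this walk gives a graphical tour on the $N$ nodes. By (5) and (F1), $(1+\varepsilon)x'+Bz\in G_N$. By convexity, the same holds for all $z\in G_n$. This proves (c).

Finally, $By=\sum w_{ab}\beta_{ab}$, where the sum is over ordered pairs in different blocks with $w_{ab}>0$. These walks stay in the support of $x$.

- An outer edge $e$ on the exit from $a$ to $b$ is used once by $\omega_{ab}$, and by no other walk in the sum. So $(By)_e=w_{ab}=x_e$.
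- Let $e$ be an inner edge owned by an element $a$ of the block of $v$. Only the walks $\omega_{ab}$ use it. Each does so at most $x_e$ times in expectation if $e$ is an arc, and at most $2=2x_e$ times if $e$ is a node edge. So $(By)_e\le2\eta_vx_e\le\varepsilon x_e$.

This proves (d). All objects, including $B$, are given by explicit formulas and can be computed within the stated time. The proof of Lemma 3.3 is complete. ∎

## 5 Consequences for generating hard instances

### 5.1 A comparison with the OPT problem

H-OPT is OPT without the complementary slackness constraints. For eleven TSPLIB instances, [18] reports both the objective value of IH-OPT and the integrality gap of its output. In each case, the gap is within $0.003$ of the prescribed tour length divided by the objective value. One might guess from this that the dropped constraints hardly matter. In fact, the two problems can be as far apart as possible.

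**Corollary 5.1.** *For every rational $\rho$ with $1<\rho<\alpha$ and every $\varepsilon>0$, there is a vertex $x$ of a subtour polytope with*
$$\frac1{\text{H-OPT}(x)}=\rho\qquad\text{and}\qquad\frac1{\text{OPT}(x)}\le1+\varepsilon .$$

*Proof.* Take an instance with integrality gap larger than $\rho$, and an optimal vertex $y^0$ of its SEP. Then $\rho_0=\operatorname{gap}(y^0)$ is rational and larger than $\rho$. The point $y=(\rho_0/\rho)y^0$ lies in $D_n$, has gap $\rho$, and has no tight cut. Apply Theorem 3.2 with a sufficiently small parameter. ∎

Conversely, the gap of a vertex is always a rational number in $[1,\alpha]$. The next elementary bound shows that $\varepsilon$ cannot be zero in Corollary 5.1, and that $\Omega(1/\varepsilon)$ nodes are necessary.

**Lemma 5.2.** *Every fractional vertex $x$ of $P_N$ satisfies* $1/\text{OPT}(x)\ge1+1/(2N-3)$.

*Proof.* The support of $x$ has $k\le2N-3$ edges [4, 6]. Since $x$ is a vertex of $D_N$, there are $k$ tight cuts whose equations determine $x$ among the vectors that vanish outside its support. Let $\ell$ be the sum of their incidence vectors. Let $c$ be the shortest-path semi-metric of the support graph with lengths $\ell$.

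As $\ell$ is a semi-metric, $c\ge\ell$, with equality on the support. Hence $SUBT(c)=c\cdot x=2k$. An optimal tour expands along shortest paths into a graphical tour $z$ in the support, with $\ell\cdot z=TOUR(c)$. Since $z\neq x$, it crosses one of the $k$ cuts at least four times. Thus $TOUR(c)\ge2k+2$. ∎

### 5.2 The parameter $\Delta$

The problem $\text{IH-OPT}(x)$ minimizes $c\cdot x$ over the integer semi-metrics with $TOUR(c)\ge\Delta$. Its value is at least $\Delta\cdot\text{H-OPT}(x)$, and we call $\Delta>0$ *exact* for $x$ if equality holds. The experiments of [18] use $\Delta=1000$ and leave the influence of this parameter for future work.

**Corollary 5.3.** *For infinitely many $N$, there is a vertex of $P_N$ for which every exact $\Delta$ is at least $2^{\Omega(N^{1/21})}$.*

*Proof.* We use the path inequalities of [6]. For every odd $k\ge3$ and all integers $n_1,\dots,n_k\ge2$, there is such an inequality $f\cdot z\ge f_0$ that defines a facet of $G_n$, where $n=2+\sum_in_i$. Its right-hand side is $f_0=1+\sum_i\frac{n_i+1}{n_i-1}$, and its coefficients include all the numbers $1/(n_i-1)$.

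Let $n_i-1$ be the $i$-th prime, so that $n=O(k^2\log k)$. Theorem 3.1 gives a vertex on $N=O(k^{21})$ nodes whose unique optimal metric is a duplication of $f/f_0$. If $\Delta$ is exact, then $\Delta f/f_0$ is integral. So $\Delta/f_0$ is a positive integer divisible by $k$ distinct primes, and $\Delta\ge2^k$. ∎

### 5.3 Approximate solutions of H-OPT

The NP-hardness proof in [18] concerns exact solutions and allows arbitrary objective vectors. Lemma 3.3 lets us restrict the input to vertices and preserve approximation ratios.

**Theorem 5.4.** *Suppose that a polynomial-time algorithm, given a vertex $x$ of $P_N$, returns $c\in Q_N$ with* $c\cdot x\le\gamma\cdot\text{H-OPT}(x)$. *Then, for every fixed $\gamma'>\gamma$, the optimal value of Metric TSP can be estimated within a factor $\gamma'$ in polynomial time.*

*Proof.* Fix a rational $\varepsilon\in(0,1]$ with $\gamma(1+2\varepsilon)\le\gamma'$. Let $\ell$ be an integer metric on $n$ nodes and let $\Lambda$ be an integer. By (F1), the polytope
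$$Z=\{z\in G_n:\ z_e\le2\text{ for all }e,\ \ \ell\cdot z\le\Lambda\}$$
has polynomial facet complexity, and it is nonempty exactly when $TOUR(\ell)\le\Lambda$. We test its nonemptiness by the ellipsoid method [10, Chapter 6], answering a separation query $y$ as follows.

If $y\notin D_n$, or if $y$ violates one of the explicit inequalities of $Z$, we return a violated inequality. Otherwise $d\le2n$, so we can apply Lemma 3.3 in polynomial time. We run the assumed algorithm on $x$ and obtain $c$.

- Suppose that $(1+2\varepsilon)\,c\cdot x<1$. We return the inequality $c\cdot\big((1+\varepsilon)x'+Bz\big)\ge1$ in the variable $z$. It is valid for $G_n$ by (c), and $y$ violates it by (d).
- Otherwise, (1) and (a) give $\text{H-OPT}(y)\ge\text{H-OPT}(x)\ge1/\gamma'$. Hence $TOUR(\ell)\le\gamma'\,\ell\cdot y\le\gamma'\Lambda$, and we stop.

If we never stop early, all answers are valid, and the method decides whether $Z$ is empty. In every case we establish that $TOUR(\ell)>\Lambda$ or that $TOUR(\ell)\le\gamma'\Lambda$. Binary search finds a $\Lambda$ with the first outcome at $\Lambda-1$ and the second at $\Lambda$. Then $\Lambda\le TOUR(\ell)\le\gamma'\Lambda$. ∎

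For example, it is NP-hard to estimate the optimal value of Metric TSP within any factor below $123/122$ [13]. Unless P = NP, no such algorithm for H-OPT exists with $\gamma<123/122$. Any stronger bound for the optimal tour length transfers in the same way.

## 6 Conclusions

We have determined which instances H-OPT can be forced to return. After a polynomial duplication of nodes, every facet metric other than a cut occurs. The three-path patterns observed in [18] are therefore not imposed by H-OPT itself. We have also shown that all rational gaps in $(1,\alpha)$ occur, and that removing the complementary slackness constraints can raise the gap of a vertex from almost 1 to almost $\alpha$.

These results are structural. Our vertices are far too large for experiments, and we make no claim about the running time of solvers on the resulting instances.

Three questions remain open:

1. How far can the exponent 10 in Theorem 3.1 be lowered?
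2. Which facets and which gaps arise from half-integer vertices? Our construction relies on very small fractional values.
3. Are the values $1/\text{OPT}(x)$ also dense in $[1,\alpha]$?

## References

[1] G. Benoit, S. Boyd. Finding the exact integrality gap for small traveling salesman problems. *Math. Oper. Res.* 33, 2008.

[2] L. Billera, A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica* 16, 1996.

[3] S. Boyd, R. Carr. Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices. *Discrete Optim.* 8, 2011.

[4] S. Boyd, W. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. *Math. Program.* 49, 1991.

[5] R. Carr, S. Vempala. On the Held–Karp relaxation for the asymmetric and symmetric traveling salesman problems. *Math. Program.* 100, 2004.

[6] G. Cornuéjols, J. Fonlupt, D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Program.* 33, 1985.

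[7] M. Garey, D. Johnson, R. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM J. Comput.* 5, 1976.

[8] M. Goemans. Worst-case comparison of valid inequalities for the TSP. *Math. Program.* 69, 1995.

[9] M. Goemans, D. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Program.* 60, 1993.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[11] R. Jonker, T. Volgenant. Transforming asymmetric into symmetric traveling salesman problems. *Oper. Res. Lett.* 2, 1983.

[12] A. Karlin, N. Klein, S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *FOCS*, 2022.

[13] M. Karpinski, M. Lampis, R. Schmied. New inapproximability bounds for TSP. *J. Comput. Syst. Sci.* 81, 2015.

[14] D. Naddef, G. Rinaldi. The graphical relaxation: a new framework for the symmetric traveling salesman polytope. *Math. Program.* 58, 1993.

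[15] M. Oswald, G. Reinelt, D. O. Theis. On the graphical relaxation of the symmetric traveling salesman polytope. *Math. Program.* 110, 2007.

[16] D. Pritchard. k-edge-connectivity: approximation and LP relaxation. arXiv:1004.1917, 2010.

[17] D. Průša, T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.* 37, 2015.

[18] E. Vercesi, S. Gualandi, M. Mastrolilli, L. M. Gambardella. On the generation of Metric TSP instances with a large integrality gap by branch-and-cut. arXiv:2109.02454, 2021.

[19] T. Villa, E. Vercesi, J. Barta, M. Mastrolilli. The integrality gap of the traveling salesman problem is 4/3 if the LP solution has at most n+6 non-zero components. arXiv:2507.07003, 2025.

[20] L. Wolsey. Heuristic analysis, linear programming and branch and bound. *Math. Program. Study* 13, 1980.
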